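\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\bf The Limits of Student-Proposing Deferred Acceptance for Relaxed Fairness and Non-Wastefulness Under Hereditary Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wakasugi, Sun, Kimura and Yokoo showed that, under hereditary constraints, a college-proposing algorithm always finds a matching that satisfies envy-received up to $k$ peers (ER-$k$) and non-wastefulness up to $k$ objections (NW-$k$). They asked whether a student-proposing deferred acceptance algorithm can do the same. We show that it cannot, for any $k$, and we measure the loss. Our lower bounds cover every deterministic algorithm that learns preferences only through proposals and whose rejections are final. With $n$ students and no bound on the number of colleges, such an algorithm cannot guarantee even ER-$(n-2)$ together with NW-$0$, so serial dictatorship is optimal in the worst case. With $m\ge 4$ colleges and no bound on the number of students, the least $k$ for which ER-$k$ and NW-$\ell$ can be guaranteed lies between $(m-3)(\ell+1)$ and $(m-1)(\ell+1)$. The lower bound uses one regional cap and two ordinary capacities, and the upper bound comes from a polynomial-time algorithm with waitlists. Withdrawing a few rejections does not restore the original guarantee: for every $k$, there are arbitrarily large markets with $24$ colleges in which a deterministic algorithm can be forced to recall more than $n/20$ rejected students in order to reach ER-$k$ and NW-$k$.
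\end{abstract}

\section{Introduction}

In the deferred acceptance (DA) algorithm of \citet{GS62}, students propose down their lists, acceptances are tentative, and rejections are final. This format is attractive in its own right. A student never has to reveal anything below the college she ends up with, and the procedure can be run interactively \citep{BH20}. It is also the template for many mechanisms under distributional constraints, such as regional caps on medical residents \citep{KK15,KTY18}.

Under hereditary constraints, a matching that is both fair and non-wasteful may fail to exist \citep{KK17}. \citet{WSKY26} restore existence by relaxing both properties. ER-$k$ allows each student to be justifiably envied by at most $k$ others. NW-$\ell$ allows a claim on an empty seat only if more than $\ell$ students object to it. They prove that ER-$k$ and NW-$k$ are always compatible, and that ER-$k$ and NW-$(k+1)$ in general are not. Their algorithms let colleges propose. In their conclusion they ask whether a student-proposing DA algorithm can compute an ER-$k$ and NW-$k$ matching.

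In this paper, we determine how much of their guarantee survives when students propose. They do not fix a definition of student-proposing DA, so we take a broad one. The algorithm knows the priorities and the constraints, remembers every proposal, has unlimited computing power, and may reject any current proposal at any time. We require only that it is deterministic, that it learns preferences through proposals, and that it never assigns a student to a college that has rejected her. We impose no incentive constraint. Throughout, $n$ is the number of students and $m$ is the number of colleges.

Our contributions are the following; see also Table~\ref{tab:summary}.

First, we answer the question in the negative. For every $n\ge2$, there is a market with $n^2$ colleges on which no student-proposing DA algorithm guarantees ER-$(n-2)$ and NW-$0$ (Theorem~\ref{thm:general}). These are the weakest nontrivial members of the two hierarchies. Serial dictatorship, which ignores priorities, attains ER-$(n-1)$ and full non-wastefulness, so the bound is exact.

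Second, we show that with $m$ colleges the loss is a factor of about $m$. For $m\ge4$, guaranteeing ER-$k$ and NW-$\ell$ for all numbers of students requires $k\ge(m-3)(\ell+1)$, even if the only constraints are one regional cap and the capacities of two colleges outside the region (Theorem~\ref{thm:regional}). Four colleges are therefore enough to rule out ER-$k$ and NW-$k$ for every $k$.

Third, we give a nearly matching algorithm. The \emph{$\ell$-waitlist DA algorithm} guarantees ER-$(m-1)(\ell+1)$ and NW-$\ell$ under all hereditary constraints (Theorem~\ref{thm:waitlist}). If the only constraint is a cap on the total number of matched students, the exact threshold is $k=\ell+1$ (Theorem~\ref{thm:global}). The factor of about $m$ thus appears once two ordinary colleges are placed next to the region.

Finally, we drop the assumption that rejections are final. For suitable $m$ and all sufficiently large $n$ in an arithmetic progression, a deterministic algorithm that guarantees ER-$k$ and NW-$\ell$ while recalling at most $p$ rejected students must satisfy
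\[
\frac{k}{(m-4)(\ell+1)}+\frac pn\ \ge\ \frac1{10}
\]
(Theorem~\ref{thm:recall}). So no recalls are needed at $k=(m-1)(\ell+1)$, whereas linearly many are needed when $k$ is smaller by a sufficiently large constant factor.

Every hard instance that we construct has a stable matching. The lower bounds are therefore caused by the order in which information arrives, and not by the conflict between fairness and non-wastefulness.

\begin{table}[tb]
\centering
\caption{The least $k$ for which a student-proposing DA algorithm guarantees ER-$k$ and NW-$\ell$. Sizes that are not mentioned are unrestricted. When colleges propose, $k=\ell$ suffices in every row \citep{WSKY26}.}
\label{tab:summary}
\smallskip
\begin{tabular}{lccl}
\toprule
markets & lower bound & upper bound & \\
\midrule
hereditary, $n\ge2$ students & $n-1$ & $n-1$ & Theorem~\ref{thm:general}\\
hereditary, $m\ge4$ colleges & $(m-3)(\ell+1)$ & $(m-1)(\ell+1)$ & Theorems~\ref{thm:regional} and~\ref{thm:waitlist}\\
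a global cap only & $\ell+1$ & $\ell+1$ & Theorem~\ref{thm:global}\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

The closest work is that of \citet{WSKY26}, from which we take the model, the two relaxations, and the question. The case $k=\ell=0$ is the cutoff stability of \citet{ABB24}, and ER-$k$ was introduced independently by \citet{TKK25}. Our constructions reuse a device from the two-student example of \citet{KK17} and the cyclic example of \citet{WSKY26}: a student's favorite college ranks her last.

The closest impossibility results concern incentives. \citet{CKM22} show that fairness and weak non-wastefulness cannot be guaranteed by a strategyproof mechanism under hereditary constraints. \citet[Theorem~4.1]{CKL24} show the same for ER-$0$ and NW-$0$ under a regional cap. At $k=0$, this excludes strategyproof versions of DA such as that of \citet{KTY18}. It leaves open both manipulable algorithms and all $k>0$. Our bounds address these cases, with a restriction on the procedure in place of the restriction on incentives.

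Procedures in which each agent receives her last pick were studied in general by \citet{BH20}, who call them pick-an-object mechanisms and characterize the rules they can compute. Our definition is a version of their generalized DA procedures. Reading lists from the top is the next-best query model of \citet{HMSS21}. Final rejections also define the deferred-acceptance auctions of \citet{MS20}, whose limits in approximating welfare were studied by \citet{DGR17}. For constraints on individual colleges, \citet{KK24} compute the student-optimal fair matching by a student-proposing algorithm that remembers rejected proposals, and \citet{EY26} obtain welfare gains by allowing rejections to be reversed. Our model permits the former, and Theorem~\ref{thm:recall} counts the latter. We know of no earlier lower bound on the envy, or on the number of reversals, that student proposals force under NW-$\ell$.

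\section{Preamble}

\subsection{Model}

A \emph{market} consists of a set $S$ of $n$ students, a set $C$ of $m$ colleges, a strict priority order $\succ_c$ over $S$ for each college $c$, and a set $F\subseteq\mathbb Z_+^C$ of feasible load vectors. A \emph{profile} gives each student a \emph{list} of her acceptable colleges in decreasing order of preference. We regard each list as followed by $\emptyset$, the option of being unmatched.

A \emph{matching} $Y$ assigns each student $s$ an option $Y_s$, which is a college on her list or $\emptyset$. Its load vector $\nu(Y)$ counts the students at each college, and $Y$ is \emph{feasible} if $\nu(Y)\in F$. Student $s$ \emph{desires} college $c$ in $Y$ if $c$ appears on her list before $Y_s$.

\subsection{Hereditary Constraints}

We always assume that $F$ is \emph{hereditary}: $\mathbf 0\in F$, and $\nu'\in F$ whenever $\mathbf 0\le\nu'\le\nu\in F$. We write $e_c$ for the unit vector of college $c$. A \emph{regional cap} is a constraint $\sum_{c\in R}\nu_c\le Q$ for a \emph{region} $R\subseteq C$. It is a \emph{capacity} if $|R|=1$ and a \emph{global cap} if $R=C$. Any family of regional caps is hereditary.

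\subsection{Fundamental Properties}

\begin{definition}[ER-$k$ and NW-$\ell$; \citealp{WSKY26}]
Let $Y$ be a feasible matching.
\begin{enumerate}
\item Student $s'$ \emph{envies} $s$ if $s$ is assigned to a college $c$ that $s'$ desires and $s'\succ_c s$. The matching is \emph{ER-$k$} if each student is envied by at most $k$ students.
\item Student $s$ \emph{claims} an empty seat at $c$ if she desires $c$ and moving her alone to $c$ gives a feasible matching. Student $s'$ \emph{objects} to this claim if $s'\succ_c s$ and $s'$ desires $c$ but does not claim a seat there. The matching is \emph{NW-$\ell$} if every claim has at least $\ell+1$ objections.
\end{enumerate}
The matching is \emph{non-wasteful} if there are no claims, and \emph{stable} if it is also ER-$0$.
\end{definition}

It is convenient to restate NW-$\ell$ one college at a time. The \emph{head} $H_c(Y)$ of college $c$ consists of the $\ell+1$ highest-priority students who desire $c$, or of all such students if there are fewer.

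\begin{proposition}[Heads]
\label{prop:head}
If $Y$ is NW-$\ell$, then for every college $c$:
\begin{enumerate}
\item[(a)] no student in $H_c(Y)$ claims a seat at $c$;
\item[(b)] if some student desires $c$, then $\nu(Y)+e_c\notin F$.
\end{enumerate}
\end{proposition}

\begin{proof}
An objector desires $c$ and outranks the claimant. A claim by a member of $H_c(Y)$ would thus have at most $\ell$ objections, which gives (a). If $\nu(Y)+e_c\in F$, then by heredity everyone who desires $c$ claims a seat there. By (a) the head is then empty, which gives (b).
\end{proof}

\subsection{Student-Proposing Algorithms}

\begin{definition}[Proposal Algorithm and Student-Proposing DA]
\label{def:algorithm}
A \emph{proposal algorithm} is a deterministic algorithm that is given the market and accesses the profile as follows. Initially, every student proposes to her first option. In each step, the algorithm chooses a student who is currently proposing to a college and \emph{rejects} her there, and she proposes to her next option. On stopping, the algorithm outputs a feasible matching that assigns each student an option to which she has proposed.

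A student is \emph{recalled} if she is assigned to a college that has rejected her. A \emph{student-proposing DA algorithm} is a proposal algorithm that never recalls a student.
\end{definition}

An algorithm \emph{guarantees} a property on a market if its output has that property for every profile.

The class of student-proposing DA algorithms contains classical DA, DA with artificial caps, the generalized DA of \citet{KTY18}, and serial dictatorship. It also contains the individually rational pick-an-object mechanisms of \citet{BH20} under straightforward play, because a menu can be simulated by rejecting each proposal outside it. With unlimited recalls, every deterministic rule is computed by a proposal algorithm, which can first read all lists to the end.

Our lower bounds use two immediate consequences of Definition~\ref{def:algorithm}. A student who is never rejected receives her first choice. Moreover, if we change only list entries that have not been proposed by a given moment, then the run up to that moment is unchanged.

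\begin{remark}[Complete Lists]
\upshape
The lower bounds remain true, with one more college, if all lists are known to be complete. Add a college $o$ with capacity $n$ that takes part in no other constraint. Extend each list by $o$ and then by the missing colleges. By Proposition~\ref{prop:head}(b), nobody desires $o$ in an NW-$0$ matching, so nobody is placed below $o$. Students at $o$ have the same envy, claims and objections as unmatched students in the original market. An algorithm for the extended market therefore yields one for the original market, with the same guarantee and no additional recalls.
\end{remark}

\section{Incompatibility with Final Rejections}

In this section, we prove two lower bounds for student-proposing DA algorithms, the first in terms of $n$ and the second in terms of $m$.

\subsection{General Hereditary Constraints}

In our first market the algorithm must reject someone before it has seen any second choice, and each possible rejection is a mistake on some profile.

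\begin{theorem}
\label{thm:general}
For every $n\ge2$, there is a market with $n$ students and $n^2$ colleges on which every student-proposing DA algorithm violates ER-$(n-2)$ or NW-$0$ for some profile that has a stable matching. On every market, serial dictatorship guarantees ER-$(n-1)$ and non-wastefulness.
\end{theorem}

\begin{proof}
The students are $s_1,\dots,s_n$. There is a college $a_i$ for each $i$, and a college $b_{ti}$ for each ordered pair $t\ne i$. The feasible vectors are $\mathbf 0$, the unit vectors, and the vectors $e_{a_t}+e_{b_{ti}}$. College $a_i$ ranks $s_i$ last, and the priorities are otherwise arbitrary.

Suppose that each $s_i$ first proposes to $a_i$. These proposals are jointly infeasible, so the algorithm must reject someone. Let $s_t$ be the first student it rejects. Complete the profile as follows:
\begin{align*}
s_t &:\ a_t,\ \text{then all $a_j$ with $j\ne t$},\\
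s_i &:\ a_i,\ b_{ti},\ \text{then all $a_j$ with $j\notin\{i,t\}$}\qquad(i\ne t).
\end{align*}
Only $s_t$ lists $a_t$, and only $s_i$ lists $b_{ti}$.

Suppose that the output $Y$ is NW-$0$. Since $s_t$ is not recalled, $a_t$ is empty and $s_t$ desires it. Every feasible pair of listed colleges contains $a_t$, so $Y$ matches at most one student. By Proposition~\ref{prop:head}(b), $\nu(Y)+e_{a_t}\notin F$. Hence $Y$ is not empty and does not use any $b_{ti}$. It therefore assigns a single student $s_i$ to a college $a_j$ with $j\ne t$.

If $i=t$, then $s_i$ claims a seat at $a_t$ without objection. If $i\notin\{t,j\}$, then she claims a seat at $b_{ti}$ without objection. Thus $i=j$. The other $n-1$ students are unmatched, list $a_j$, and outrank $s_j$ there. So $Y$ violates ER-$(n-2)$.

For any $i\ne t$, assigning $s_t$ to $a_t$ and $s_i$ to $b_{ti}$ is stable. Indeed, nobody else lists these colleges, no third student can be added, and $s_i$ cannot move to $a_i$.

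Finally, serial dictatorship gives each student in turn her best college that can be added feasibly. Loads only grow, so by heredity she can never move to a college that she had to skip. The output is thus non-wasteful, and every feasible matching is ER-$(n-1)$.
\end{proof}

\subsection{A Single Regional Cap}

The preceding market has many colleges and a specially designed constraint. We next fix $m$ and use one regional cap.

The idea is as follows. A student who holds a seat in a region can move to any other college of that region. The heads of the regional colleges must therefore be placed outside it. At first an outside college $u$ has room for them, so the algorithm cannot learn what they list after $u$. Later they are displaced from $u$, and they all propose to one regional college that the algorithm can no longer clear of low-priority students.

\begin{theorem}
\label{thm:regional}
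Let $m\ge4$, $\ell\ge0$ and $k<(m-3)(\ell+1)$. There is a market with $m$ colleges and $O(m^3(\ell+1))$ students on which every student-proposing DA algorithm violates ER-$k$ or NW-$\ell$ for some profile that has a stable matching. The only constraints are one regional cap and the capacities of two colleges outside the region.
\end{theorem}

\begin{proof}
Put $r=m-2$ and $g=\ell+1$. Since ER-$k$ weakens as $k$ grows, we may assume $k=(r-1)g-1$. Define
\[
\sigma=2k+1,\qquad Q=r(\sigma+rg),\qquad M=r(Q+g)-Q-\sigma>0.
\]

\noindent\textbf{The market.}
Colleges $c_1,\dots,c_r$ form a region with cap $Q$. College $u$ has capacity $M$, and college $v$ has capacity $M+k$. The students form groups $S_1,\dots,S_r$ of size $Q+g$ each and a group $Z$ of size $M+k$. Let $A=S_1\cup\dots\cup S_r$, so that $|A|=M+Q+\sigma$. College $c_i$ ranks $S_i$ below all other students. College $u$ ranks $Z$ above $A$, and college $v$ ranks $A$ above $Z$. The priorities are otherwise arbitrary.

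\medskip\noindent\textbf{The beginning of the run.}
Run the algorithm on the profile in which each student of $S_i$ lists $(c_i,u)$ and each student of $Z$ lists $(v,u)$. The output is feasible, so at least $|A|-Q>M$ students of $A$ are rejected by their first choices. Let $E$ consist of the first $M$ of them, and let $T$ be the moment just after the $M$-th such rejection. Put $U=A\setminus E$, so that $|U|=Q+\sigma$.

Obtain a profile $\pi$ by deleting $u$ from the lists of the students in $U$. The run on $\pi$ is the same up to $T$. In $\pi$ only $Z$ lists $v$, and $v$ has room for all of $Z$. By Proposition~\ref{prop:head}(b), an NW-$\ell$ matching for $\pi$ places all of $Z$ at $v$. The only other students who list $u$ are the $M$ students of $E$, so for the same reason nobody desires $u$ in such a matching. Hence, if $u$ or $v$ rejects anyone by time $T$, the algorithm violates NW-$\ell$ on $\pi$.

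We may thus assume that at time $T$ the algorithm has seen only the first choices, together with the second choice $u$ of each student in $E$.

\medskip\noindent\textbf{The final profile.}
Choose $z$ with $|U\cap S_z|\ge|U|/r>\sigma+rg$. For $i\ne z$, let $K_i$ consist of the $g$ students of $E\cap S_i$ whom $c_i$ ranks highest, or of all of $E\cap S_i$ if it has fewer members. Let
\[
L=\bigcup_{i\ne z}\bigl(K_i\cup(U\cap S_i)\bigr).
\]
Then
\begin{equation}
\label{eq:L}
|L|\le(r-1)g+(Q+\sigma)-|U\cap S_z|<Q.
\end{equation}
Define the profile $\pi'$ by
\[
s\in S_i\cap L:\ (c_i,u,c_z,v),\qquad
s\in S_i\setminus L:\ (c_i,u,v),\qquad
s\in Z:\ (v,u).
\]
The run on $\pi'$ is again the same up to $T$. So its output $Y$ gives no student of $E$ her first choice. Suppose, for a contradiction, that $Y$ is ER-$k$ and NW-$\ell$.

\medskip\noindent\textbf{No student of $A$ is at $u$.}
There are $\sigma$ more students than seats, so at least $2k+1$ students are unmatched. Each of them desires both $u$ and $v$. Suppose that a student of $A$ is at $u$. By ER-$k$, at most $k$ students of $Z$ are unmatched, so at least $k+1$ students of $A$ are unmatched. By ER-$k$ again, no student of $Z$ is at $v$. Every student of $Z$ is then at $u$ or unmatched. This gives $|Z|\le(M-1)+k$, which is false.

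\medskip\noindent\textbf{Some student of $S_z$ is at $c_z$.}
Since $|S_1|>Q$, someone desires $c_1$. By Proposition~\ref{prop:head}(b), the region holds exactly $Q$ students. Students of $Z$ list no regional college. For $i\ne z$, a student of $S_i\setminus L$ belongs to $E$, so she has been rejected by the only regional college she lists. The region thus holds only students of $L\cup S_z$. By~\eqref{eq:L}, it holds some $s^*\in S_z$, and she must be at $c_z$.

\medskip\noindent\textbf{Counting the envy.}
Fix $i\ne z$. Only students of $S_i$ list $c_i$, and at least $|S_i|-Q=g$ of them desire it. So $H_{c_i}(Y)$ consists of $g$ students of $S_i$. They all lie in $L$, because a student of $S_i\setminus L$ is outranked by $g$ members of $K_i$, all of whom desire $c_i$.

A member of $H_{c_i}(Y)$ is not in the region, since otherwise she would claim a seat at $c_i$, contrary to Proposition~\ref{prop:head}(a). She is not at $u$ either. Hence she desires $c_z$, where she outranks $s^*$. Summing over $i\ne z$, we find that $s^*$ is envied by at least $(r-1)g=k+1$ students, a contradiction.

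\medskip\noindent\textbf{Stable matchings.}
For either $\pi$ or $\pi'$, pick a college $c_i$ that only $S_i$ lists, and assign to it the $Q$ students of $S_i$ whom it ranks highest. Match the remaining students to $u$ and $v$ by a stable matching for these two capacities \citep{GS62}. The region is full, and its students have their first choices and are not envied. The matching is therefore stable.
\end{proof}

\section{$\ell$-Waitlist Deferred Acceptance}

We now show that Theorem~\ref{thm:regional} is tight up to an additive $2(\ell+1)$, even under arbitrary hereditary constraints.

\subsection{Algorithm Description}

Algorithm~\ref{alg:waitlist} maintains a feasible vector $q$ of opened seats. We write $P_c$ for the set of students currently proposing to $c$. The first phase is DA in which each college keeps up to $\ell+1$ proposers beyond its seats. These students form its waitlist, and they will supply the objections to claims at that college. The second phase runs serial dictatorship on the waitlisted students. Adjusting quotas in the course of DA is a known idea \citep{GKK15,FT17}; the waitlists are what secure NW-$\ell$.

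\begin{algorithm}[tb]
\caption{\textsc{$\ell$-Waitlist Deferred Acceptance}}
\label{alg:waitlist}
\KwIn{A market and an integer $\ell\ge0$; all free choices are made by smallest index}
\KwOut{A feasible matching $Y$}
Set $q\gets\mathbf 0$, and let every student propose to her first option\;
\tcp{Phase 1}
\While{one of the following two cases applies}{
  \uIf{some $c$ has $|P_c|>q_c$ and $q+e_c\in F$}{$q\gets q+e_c$\;}
  \ElseIf{some $c$ has $|P_c|>q_c+\ell+1$}{reject the lowest-priority student of $P_c$\;}
}
Each $c$ admits the top $q_c$ students of $P_c$; the rest of $P_c$ form its waitlist $W_c$\;
\tcp{Phase 2}
\ForEach{$s\in W:=\bigcup_c W_c$}{
  \While{$s$ is proposing to a college $c$ with $q+e_c\notin F$}{reject $s$\;}
  \If{$s$ is proposing to a college $c$}{admit $s$ to $c$ and set $q\gets q+e_c$\;}
}
\Return the matching formed by the admitted students\;
\end{algorithm}

\begin{theorem}
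\label{thm:waitlist}
Algorithm~\ref{alg:waitlist} is a student-proposing DA algorithm. Under hereditary constraints, it guarantees NW-$\ell$ and ER-$k$ for $k=(m-1)(\ell+1)$. It runs in polynomial time, given a membership test for $F$.
\end{theorem}

\begin{proof}
The vector $q$ stays in $F$ and never decreases. In Phase~1 we always have $|P_c|\ge q_c$, so in Phase~2 the vector $q$ is the load of the admitted students. Thus $Y$ is feasible, and every student receives her last proposal. There are at most $nm$ rejections and at most $n$ increments of $q$, which gives the running time.

Call $c$ \emph{closed} when $q+e_c\notin F$. By heredity, a closed college stays closed, and $q_c$ no longer changes. Only closed colleges reject students, and only colleges that are closed at the end of Phase~1 have nonempty waitlists.

Suppose that $c$ rejects $s$ in Phase~1. At that moment at least $q_c+\ell+1$ members of $P_c$ outrank $s$. This remains true throughout the phase, because $c$ always keeps its best $q_c+\ell+1$ proposers. At the end of the phase $|P_c|\le q_c+\ell+1$. We conclude:
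\begin{itemize}
\item[($*$)] If $c$ rejects $s$ in Phase~1, then $|W_c|=\ell+1$, and $s$ is outranked at $c$ by all of $W_c$ and by all students whom $c$ admits at the end of Phase~1.
\end{itemize}

\noindent\textbf{Non-wastefulness.}
We first show that no $s\in W$ has a claim. Let $q'$ be the value of $q$ when Phase~2 reaches $s$. If $s$ desires $c$ in $Y$, then $c$ rejected her in one of the two phases, so $q'+e_c\notin F$. The load of $Y$ without $s$ is at least $q'$. By heredity, moving $s$ to $c$ is infeasible.

Now let $s\notin W$ claim a seat at $c$. Then $c$ rejected her in Phase~1. By ($*$), the $\ell+1$ students of $W_c$ outrank her. Each of them is rejected by the closed college $c$ in Phase~2, and so desires $c$. None of them has a claim, so all of them object.

\medskip\noindent\textbf{Envy.}
Let $s$ be assigned to $c$. Anyone who envies $s$ has been rejected by $c$. If $s$ was admitted at the end of Phase~1, she outranks $W_c$ and, by ($*$), everyone whom $c$ rejected in Phase~1. If $s$ was admitted in Phase~2, then $c$ was not closed at the end of Phase~1, so it rejected nobody in that phase and $W_c=\emptyset$. In both cases only students of $W\setminus W_c$ can envy $s$, and there are at most $(m-1)(\ell+1)$ of them.
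\end{proof}

\subsection{Running Example}

\begin{example}
\upshape
Let $\ell=0$, and let the constraints be $\nu_{c_1}+\nu_{c_2}\le1$ and $\nu_{c_3}\le1$. All colleges rank $s_1\succ s_2\succ s_3$. Students $s_1$ and $s_2$ list $(c_2,c_1)$, and $s_3$ lists $(c_1,c_3)$.

In Phase~1, the proposal of $s_3$ opens a seat at $c_1$, which closes both $c_1$ and $c_2$. College $c_2$ keeps one proposer and rejects $s_2$, who proposes to $c_1$. College $c_1$ admits $s_2$, and the waitlists are $W_{c_1}=\{s_3\}$ and $W_{c_2}=\{s_1\}$. In Phase~2, student $s_1$ is rejected by $c_2$ and $c_1$, while $s_3$ is rejected by $c_1$ and admitted to $c_3$.

In the output, $s_2$ claims a seat at $c_2$, and $s_1$ objects. The cost of this objection is that $s_1$ envies $s_2$ at $c_1$. The matching is ER-$1$ and NW-$0$.
\end{example}

\subsection{The Case of a Global Cap}

If $u$ and $v$ are removed from the market of Theorem~\ref{thm:regional}, the constraint becomes a global cap. The loss from final rejections then falls to exactly one.

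\begin{theorem}
\label{thm:global}
Let $\ell\ge0$, and consider markets whose only constraint is a global cap. Some student-proposing DA algorithm guarantees ER-$(\ell+1)$ and NW-$\ell$ on all of them. On one such market, with $n=m=\ell+2$, no student-proposing DA algorithm guarantees ER-$\ell$ and NW-$\ell$.
\end{theorem}

\begin{proof}
Let $Q$ be the cap. The algorithm keeps a set $D$ of \emph{dismissed} students, who have been rejected until their lists ran out and whose lists are therefore known. Each college also \emph{bars} a bottom segment of its priority order and rejects barred proposers at once. Initially nobody is dismissed or barred. While more than $Q$ students are proposing to colleges, the algorithm takes the following step. If the lowest unbarred student of some college $c$ is outranked by at least $\ell+1$ members of $D$ who list $c$, it bars her at $c$. Otherwise it dismisses some student who is proposing to a college.

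The process stops, since each step adds a bar or a dismissal. If no step is taken, everyone has her first choice and we are done. Otherwise exactly $Q$ students are matched, because each step moves at most one student. Unmatched students then have no claims. A matched student who desires $c$ is barred at $c$, so at least $\ell+1$ members of $D$ object to her claim. This proves NW-$\ell$.

A student $s$ assigned to $c$ is unbarred there, and so is everyone above her. Anyone who envies her must therefore be in $D$. Just before the last dismissal no bar could be added, so at most $\ell$ members of $D$ listed $c$ and outranked $s$. At the end there are at most $\ell+1$. This proves ER-$(\ell+1)$.

For the lower bound, take $Q=1$, students $s_1,\dots,s_{\ell+2}$, and colleges $a_1,\dots,a_{\ell+2}$, where $a_i$ ranks $s_i$ last. The first choice of $s_i$ is $a_i$. When $s_i$ is first rejected, we let the rest of her list consist of the first choices of all students who have not yet been rejected. A student who is never rejected lists only her first choice.

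An NW-$\ell$ output matches exactly one student $s_i$. Suppose that she is not at $a_i$. Then some student had not yet been rejected when $a_i$ rejected her, so at most $\ell$ other students list $a_i$. Her claim at $a_i$ then violates NW-$\ell$. Hence she is at $a_i$ and was never rejected. The other $\ell+1$ students were rejected, so they list $a_i$ and envy her. This profile also has a stable matching, which assigns the first rejected student to her first choice.
\end{proof}

\section{Algorithms That Recall Students}

One might hope to avoid these lower bounds by running DA and then withdrawing a few rejections. We show that, for $k$ below a constant fraction of $m(\ell+1)$, a constant fraction of all students may have to be recalled. This holds even when $m$, $k$ and $\ell$ are fixed and $n$ grows.

\begin{theorem}
\label{thm:recall}
Let $k,\ell\ge0$, let $m\ge8$ be a multiple of $4$, and let $n\ge(m-4)(\ell+1)$ be a multiple of $5(m-4)$. There is a market with $n$ students and $m$ colleges, constrained only by one regional cap and the capacities of four outside colleges, with the following property. For every proposal algorithm there is a profile with a stable matching on which, if the output is ER-$k$ and NW-$\ell$, the number $p$ of recalled students satisfies
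\begin{equation}
\label{eq:recall}
\frac{k}{(m-4)(\ell+1)}+\frac pn\ \ge\ \frac1{10}.
\end{equation}
\end{theorem}

\begin{proof}
Put $g=\ell+1$, $N=n/(m-4)\ge g$ and $t=n/20$. Both $N$ and $t$ are integers.

\medskip\noindent\textbf{The market.}
The region has $m-4$ colleges and cap $5t$. It is divided into four equal parts $R_1,\dots,R_4$. The students are divided into groups $S_c$ of size $N$, one for each regional college $c$, and $c$ ranks $S_c$ below all other students. Let $B_j=\bigcup_{c\in R_j}S_c$, so that $|B_j|=5t$. For $j=1,\dots,4$, the outside college $u_j$ has capacity $2t$ and ranks $B_j$ below all other students.

\medskip\noindent\textbf{The profile.}
Run the algorithm on the profile in which, for $c\in R_j$, each student of $S_c$ lists
\[
c,\ u_j,\ \text{then all regional colleges outside }R_j.
\]
At least $15t$ students are rejected during the run. So there is a first moment $T$ at which some $B_j$ contains $2t$ students who have been rejected. By symmetry of notation, let this be $B_1$.

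For $j=2,3,4$, let $E_j$ be the set of students of $B_j$ rejected by time $T$, so that $|E_j|<2t$. Let $D$ consist of the other students of $B_2\cup B_3\cup B_4$, so that $|D|>9t$. Replace the list of each student in $D$ by her first choice followed by $u_1$. The run up to $T$ is unchanged.

The new profile has a stable matching. Give all of $B_1$ their first choices, which fills the region. Assign $E_j$ to $u_j$ for $j=2,3,4$, and assign to $u_1$ the $2t$ students of $D$ whom it ranks highest.

Let $Y$ be the output on the new profile. Suppose that $Y$ is ER-$k$ and NW-$\ell$ and that \eqref{eq:recall} fails. In particular, $k<(m-4)g/10\le n/10=2t$.

\medskip\noindent\textbf{The outside colleges.}
The region and $u_1$ have $7t$ seats in total, so more than $2t$ students of $D$ are unmatched. They would all envy a student of $B_1$ at $u_1$. Hence no student of $B_1$ is at $u_1$.

For $j\ne1$, only $E_j$ lists $u_j$, so $u_j$ has a vacant seat. By Proposition~\ref{prop:head}(b), every student of $E_j$ is at her first choice or at $u_j$. It follows that a student outside $B_1$ desires no college of $R_1$, and that she can be in the region only at her first choice.

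\medskip\noindent\textbf{Counting the envy.}
For $c\in R_1$, let $d_c\le N$ be the number of students of $S_c$ who are not at $c$. These are exactly the students who desire $c$. A student who was rejected and not recalled does not receive her first choice, so $\sum_{c\in R_1}d_c\ge2t-p$. The set $H=\bigcup_{c\in R_1}H_c(Y)\subseteq B_1$ therefore satisfies
\[
|H|=\sum_{c\in R_1}\min\{g,d_c\}\ \ge\ \frac gN\,(2t-p)=(m-4)\,g\Bigl(\frac1{10}-\frac pn\Bigr)>k.
\]
By Proposition~\ref{prop:head}(a), no member of $H$ is in the region. None is at $u_1$, so all of them are unmatched.

Since $H\neq\emptyset$, Proposition~\ref{prop:head}(b) shows that the region holds $5t$ students, and fewer than $5t$ of these belong to $B_1$. So it holds a student $s^*\notin B_1$. She is at her first choice $c\notin R_1$. Every member of $H$ lists $c$ and outranks $s^*$ there. Thus more than $k$ students envy $s^*$, a contradiction.
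\end{proof}

For the guarantee of \citet{WSKY26}, take $\ell=k$ and $m=24$. The first term of \eqref{eq:recall} is then less than $1/20$. So whenever $n\ge20(k+1)$ is a multiple of $100$, every proposal algorithm that guarantees ER-$k$ and NW-$k$ on this market recalls more than $n/20$ students on some profile.

\section{Conclusion}

The compatibility of ER-$k$ and NW-$k$ can be realized by letting colleges propose, but not by letting students propose with final rejections. For deterministic algorithms of the latter kind that guarantee NW-$\ell$ under all hereditary constraints, the best bound on envy is $n-1$ in terms of the number of students, and $(m-O(1))(\ell+1)$ in terms of the number of colleges.

Three questions remain. First, we have not determined the exact threshold between $(m-3)(\ell+1)$ and $(m-1)(\ell+1)$. Second, we do not know whether $o(n)$ recalls can lower that threshold by a constant factor; Theorem~\ref{thm:recall} limits the factor to about ten for large $m$. Third, our hard profiles depend on the algorithm. The bounds extend to randomized algorithms that meet their guarantees with probability one, because a market has finitely many profiles and the random choices can be fixed. They do not cover algorithms that may fail with small probability, which might gain by sampling a few complete lists.

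\end{document}
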